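\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\ZZ{\mathbb{Z}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cC{\mathcal{C}}
\def\In{\mathrm{In}}
\def\Out{\mathrm{Out}}

\begin{document}

\title{Secrecy capacity of noisy series-parallel networks with deterministic relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay without a random number generator can scramble its output only with the secret randomness that it receives. Over noiseless edges this randomness is used up hop by hop, whereas noisy edges can replenish it. We consider one sender and one receiver connected by independent discrete memoryless wiretap channels without feedback. A passive eavesdropper observes all the channels, and each node has private randomness at a prescribed rate, possibly zero. For every series-parallel network, we determine the secrecy capacity in single-letter form, with no degradedness assumption. It is the value of a flow problem with two commodities, the message and the secret randomness. On every other two-terminal acyclic graph, the formula fails for some channels. On a line, it extends to an eavesdropper who chooses in advance one of finitely many taps on the received signal of each hop. For $L$ identical hops with deterministic relays and unlimited randomness at the sender, we find the limit of the capacity as $L$ grows. When these hops are noiseless for the legitimate nodes and the minimum divergence $D$ between the eavesdropper's output distributions is positive and finite, the capacity is $\exp(-(1+o(1))\sqrt{2DL})$.
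\end{abstract}

\section{Introduction}
Information-theoretic secrecy relies on stochastic encoding. Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} determined the secrecy capacity of one noisy channel when the sender has unlimited scramble random numbers, and Cai and Yeung \cite{CY} started the corresponding theory for noiseless networks. The papers \cite{BK,WO} studied how many random numbers one channel requires.

Hayashi and Cai \cite{HC} argued that a good random number generator is too costly to be installed at every intermediate node. They studied the one-hop relay network, in which two parallel edges lead from Alice to a deterministic relay, two more lead from the relay to Bob, and Eve attacks one edge of each pair. Their entropy bound shows that only half a symbol can be kept perfectly secret, although each pair alone could protect a whole symbol. With $L$ such levels and alphabet size $d$, the capacity is $2^{1-L}\log d$ \cite{CH}. The reason is that each hop reveals a part of the randomness to Eve, and a deterministic relay cannot replace it.

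These results leave two questions. The first is the effect of noise. The noise of an edge obstructs the message, but the part of the noise that Eve does not know is a free source of scramble random numbers. Hence, a code for one hop has to deliver the message, to consume little randomness, and to leave much secret randomness at the next node. These aims compete with each other. The paper \cite{PCF} solved a problem of this type for a line of erasure channels with state feedback. To our knowledge, the capacity for general channels has been unknown even with a single relay (see Table \ref{T1}).

The second question is how this trade-off behaves in a large network. We would like to know on which graphs it is optimal to code each edge separately, and whether a positive secret rate can cross arbitrarily many deterministic relays. The paper \cite{DYHEK} studied a related separation problem, in which noisy wiretap channels are replaced by noiseless ones.

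\begin{table*}[t]
\caption{Relation to existing capacity results}
\label{T1}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
& network & channels & private randomness\\
\hline
Paper \cite{CK} & one edge & arbitrary discrete memoryless & unlimited\\
Paper \cite{WO} & one edge & arbitrary discrete memoryless & limited\\
Paper \cite{CH} & layered & noiseless, Eve chooses edges & none, limited, or unlimited at relays\\
Paper \cite{PCF} & line & erasure, with state feedback & none, limited, or unlimited at relays\\
\hline\hline
Theorem \ref{Th1} & series-parallel & arbitrary discrete memoryless & any rate at each node\\
Theorem \ref{Th3} & line & discrete memoryless, Eve chooses taps on outputs & any rate at each node\\
\hline
\end{tabular}
\end{table*}

We answer both questions for a passive Eve and independent finite-alphabet memoryless edges without feedback. To each edge we attach a single-letter region of triples, which consist of the message rate, the rate of consumed randomness, and the rate of delivered randomness. These regions define a flow problem. We prove the following four facts.

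(1) On every series-parallel network, the secrecy capacity equals the value of the flow problem, for all channels and all randomness rates.

(2) On every other two-terminal acyclic graph, there are channels for which this value is zero and the capacity is positive. So, the class of graphs in (1) is exact.

(3) On a line, the formula extends to the case when Eve chooses in advance one of finitely many taps on the output of each hop. In the above $L$-level network, if each edge adds independent noise of entropy $\nu$ and Eve reads one edge output in each level, the capacity becomes
\begin{align}
\min\{\log d-\nu,\ \nu+2^{1-L}(\log d-2\nu)\}. \label{Enoise}
\end{align}

(4) For a long line of identical hops with deterministic relays and unlimited randomness at Alice, the capacity converges to the Csisz\'ar--K\"orner expression under one additional constraint: a hop may not consume more randomness than its noise supplies. When the legitimate channel is noiseless, we also determine the speed of decay. It can be as slow as $\exp(-\Theta(\sqrt L))$.

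Here, we comment on the origins of the method. The superposition code and its randomness cost are those of Watanabe and Oohama \cite{WO}, and its secrecy is analyzed by channel resolvability as in \cite{Ha06}. The extraction of randomness from channel noise was studied by Bloch \cite{Bloch}, and the quantity $H(Y|XZ)$ appears as a key rate in the feedback scheme of Ahlswede and Cai \cite{AC}. Our choice of auxiliary variables for parallel channels is that of \cite{CK}. The new ingredients are the exact region including the delivered randomness, and the fact that this region decomposes under both parallel and series connection (Lemmas \ref{Lpar} and \ref{Lser}). These two lemmas have no error terms, so they can be applied recursively to a network whose nodes perform arbitrary, possibly non-linear, operations.

Section \ref{S2} defines the model and the flow problem. Sections \ref{S3}, \ref{S4}, \ref{S5}, and \ref{S6} prove facts (1), (2), (3), and (4), respectively. The Appendix contains the estimates needed for the speed of decay.

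\section{Formulation}\label{S2}
\subsection{Networks and codes}
A network is a finite acyclic directed multigraph with two distinguished nodes, Alice and Bob, such that every node lies on a directed path from Alice to Bob. We write $\In(v)$ and $\Out(v)$ for the sets of edges entering and leaving a node $v$. Each edge $e$ is a memoryless channel $W_e(y,z|x)$ with finite alphabets. Its tail chooses $x$, its head receives $y$, and Eve receives $z$. Different edges act independently. Each node $v$ other than Bob has a randomness rate $\gamma_v\in[0,\infty]$, and it is {\it deterministic} when $\gamma_v=0$. The base of $\log$ is $2$.

In a code of length $n$, Alice has a uniform message $M$ in a set $\mathcal{M}_n$. Each node $v$ other than Bob has a finite random variable $K_v$, whose distribution is a part of the code and satisfies $H(K_v)\le n\gamma_v$. All these variables are independent. The nodes act in a topological order. Alice computes the $n$ inputs of each of her outgoing edges from $M$ and her random variable. An intermediate node $v$ computes them from $K_v$ and all the outputs of its incoming edges. Bob computes an estimate $\hat M$. All these functions are arbitrary. We denote Eve's whole observation by $Z_E$.

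The {\it secrecy capacity} $C$ is the supremum of $\liminf_n\frac1n\log|\mathcal{M}_n|$ over the sequences of codes with the following properties.
\begin{description}
\item[(A1)] (Recoverability) $\Pr\{\hat M\ne M\}\to0$.
\item[(A2)] (Secrecy) $I(M;Z_E)\to0$.
\end{description}
All our upper bounds use only $I(M;Z_E)=o(n)$ in place of (A2).

A single edge is {\it series-parallel}. If two networks are series-parallel, so are their parallel connection, which identifies the two senders and the two receivers, and their series connection, which identifies the receiver of the first with the sender of the second. No other network is series-parallel.

\subsection{Region of one edge}
Let $W(y,z|x)$ be a channel. We call finite random variables $(U,V,X)$ {\it test variables} when $U$ is a function of $V$ and $(Y,Z)$ is generated from $X$ by $W$, so that $V-X-(Y,Z)$ is a Markov chain. We put
\begin{align*}
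\Delta&:=I(V;Y|U)-I(V;Z|U), & J&:=I(X;Z|U),\\
G&:=H(Y|VZ), & N&:=H(Y|XZ).
\end{align*}
The region $\cT(W)$ consists of the non-negative triples $(R,\rho,\sigma)$ for which some test variables satisfy the following conditions.
\begin{description}
\item[(T1)] $R\le\Delta$.
\item[(T2)] $\rho\ge J$.
\item[(T3)] $\sigma\le \Delta-R+G$.
\item[(T4)] $\sigma\le \rho-J+N$.
\end{description}
Here, $R$ is the message rate and $\rho$ is the rate of random bits consumed by the tail. The number $\sigma$ is the rate of random bits that the head obtains independently of the message and of Eve's observation. The tail need not know these bits.

\begin{lemma}\label{Lbasic}
The set of all vectors $(\Delta,J,G,N)$ is convex and compact, and each of them is attained with at most $5$ values of $U$ and $5(|\cX|+2)$ values of $V$. The region $\cT(W)$ is closed, convex, and contains the origin. Moreover,
\begin{align}
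N\le G,\qquad \Delta+G\le H(Y|UZ). \label{Ebasic}
\end{align}
\end{lemma}
\begin{proof}
When we mix two sets of test variables and include the selector in $U$ and $V$, the four quantities are averaged. Given $U=u$, they are determined by $P_{X|U=u}$ and the averages over $v$ of $H(Y|V=v)-H(Z|V=v)$ and $H(Y|Z,V=v)$. By Carath\'eodory's theorem, $|\cX|+2$ values of $v$ preserve these $|\cX|+1$ averages, and then five values of $u$ preserve the four quantities. Compactness follows from continuity. Constant test variables show that the origin belongs to $\cT(W)$. Finally, $G\ge H(Y|VXZ)=N$ and $\Delta\le I(V;Y|UZ)=H(Y|UZ)-G$.
\end{proof}

\subsection{Flow problem}
A {\it flow} assigns a triple $(R_e,\rho_e,\sigma_e)\in\cT(W_e)$ to each edge so that the following conditions hold.
\begin{description}
\item[(F1)] At every intermediate node $v$,
\[\textstyle\sum_{e\in\Out(v)}R_e=\sum_{e\in\In(v)}R_e.\]
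\item[(F2)] At every node $v$ other than Bob,
\[\textstyle\sum_{e\in\Out(v)}\rho_e\le\gamma_v+\sum_{e\in\In(v)}\sigma_e.\]
\end{description}
Its value is the sum of $R_e$ over the edges leaving Alice. We denote the maximum value by $F$. This maximum exists. Indeed, \eqref{Ebasic} gives $R_e+\sigma_e\le\log|\cY_e|$, and so $\rho_e$ can be truncated at $\log(|\cX_e||\cY_e|)$ without violating any condition.

\section{Analysis with series-parallel networks}\label{S3}
This section proves our main result.

\begin{theorem}\label{Th1}
Every network satisfies $C\ge F$. Every series-parallel network satisfies $C=F$.
\end{theorem}

For example, suppose that one deterministic relay connects two channels $W_1$ and $W_2$, and that Alice has unlimited randomness. Then, $C$ is the maximum of
\begin{align*}
\min\{\Delta_1,\ \Delta_2,\ \Delta_1+G_1-J_2\}
\end{align*}
over the test variables of the two channels. At the other extreme, when $\gamma_v=\infty$ for all $v$, the capacity of a series-parallel network is the minimum cut with each edge weighted by its own secrecy capacity.

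\subsection{Construction of code over one edge}
\begin{lemma}\label{Lhop}
Let $(R,\rho,\sigma)\in\cT(W)$ and $0<\lambda<1$. There is $c>0$ such that the following holds for all large $n$ and all integers $0\le k\le\lambda nR$. Let $M$ and $S$ be independent uniform strings of $k$ and $\lfloor n\rho\rfloor$ bits. There exist a deterministic encoder $(M,S)\mapsto X^n$ and a deterministic map $Y^n\mapsto(\hat M,S')$, where $S'$ has $\lceil\lambda n\sigma\rceil$ bits, such that $(M,\hat M,S',Z^n)$ is within total variation distance $2^{-cn}$ of $(M,M,\tilde S,\tilde Z)$. Here, $M$, $\tilde S$, and $\tilde Z$ are independent, and $\tilde S$ is uniform.
\end{lemma}

\begin{proof}
\noindent{\bf Step (1):}\quad
We choose the parameters. Fix $\lambda'\in(\lambda,1)$ and take test variables for $(R',\rho',\sigma'):=\lambda'(R,\rho,\sigma)$, which belongs to $\cT(W)$ by Lemma \ref{Lbasic}.

Suppose that $\rho>0$. For a small $\eta>0$, put
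\begin{align}
\alpha_0&:=\min\{\rho'-I(X;Z|V),\ I(V;Y|U)-R'\},\label{Ealpha}
\end{align}
$\alpha:=\alpha_0+\eta$, and $\beta:=\rho'-\alpha_0\ge0$. Since $J=I(V;Z|U)+I(X;Z|V)$, conditions (T1) and (T2) give
\begin{align}
&\alpha>I(V;Z|U),\qquad J<\alpha+\beta<\rho,\label{Esec}\\
&\lambda R+\alpha<I(V;Y|U)\quad\text{if }R>0.\label{Edec}
\end{align}
Further,
\begin{align}
\sigma'\le\min\{&\alpha+\beta-J+N,\nonumber\\
&\alpha-I(V;Z|U)+G,\ H(Y|UZ)\}.\label{Eext}
\end{align}
The first bound follows from (T4), and the third from (T3) and \eqref{Ebasic}. The second follows from (T3), (T4), and $N\le G$, because $\alpha_0-I(V;Z|U)=\min\{\rho'-J,\Delta-R'\}$.

Suppose that $\rho=0$. Then, $J=0$ and $\sigma'\le N$. We replace $V$ by $(U,X)$ and put $\alpha=\beta=0$. Relations \eqref{Edec} and \eqref{Eext} still hold.

\noindent{\bf Step (2):}\quad
We generate a random codebook $\cC$. Below, $P^n$ denotes the product distributions defined by the test variables. Draw one sequence $U^n$ from $P^n$. For each message $m$ and each string $a$ of $\lceil n\alpha\rceil$ bits, draw $V^n(m,a)$ independently from $P^n(\cdot|U^n)$. For each string $b$ of $\lceil n\beta\rceil$ bits, draw $X^n(m,a,b)$ independently from $P^n(\cdot|V^n(m,a))$. The encoder reads $(a,b)$ from $S$, which is long enough for large $n$, and sends $X^n(M,a,b)$.

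Let $V^n$ and $X^n$ be the selected codewords. On average over $\cC$, the sequence $(U^n,V^n,X^n,Y^n,Z^n)$ is i.i.d., and the other $V$-codewords are independent of it given $U^n$. Hence, by \eqref{Edec}, the usual threshold decoder recovers $(M,a)$ with exponentially small average error. When $R=0$, nothing has to be decoded.

\noindent{\bf Step (3):}\quad
We show the secrecy. Let $P_{\cC}$ be the distribution given the codebook. Then, $P_{\cC}(y^n,z^n|m)$ is the average of $W^n(y^n,z^n|X^n(m,a,b))$ over $(a,b)$. We condition on $M$, $S$, and $(U^n,V^n,X^n,Y^n,Z^n)$. We separate the selected codeword, the others with the same $a$, and those with a different $a$. The conditional expectation of $P_{\cC}(Y^n,Z^n|M)$ is then at most
\begin{align}
&2^{-n(\alpha+\beta)}P^n(Y^n,Z^n|X^n)\nonumber\\
&+2^{-n\alpha}P^n(Y^n,Z^n|V^n)+P^n(Y^n,Z^n|U^n).\label{Ethree}
\end{align}
The same bound holds with $Y^n$ deleted. Thus, by Jensen's inequality, the average of $D(P_{\cC}(\cdot|M)\|P^n(\cdot|U^n))$, the divergence between the two distributions of $Z^n$, is at most $\mathbb{E}\log(1+A+B)$, where
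\begin{align*}
A&:=2^{-n(\alpha+\beta)}P^n(Z^n|X^n)/P^n(Z^n|U^n),\\
B&:=2^{-n\alpha}P^n(Z^n|V^n)/P^n(Z^n|U^n).
\end{align*}
For $0<t\le1$, we have $\ln(1+A+B)\le(A^t+B^t)/t$. The numbers $\frac1{nt}\log\mathbb{E}A^t$ and $\frac1{nt}\log\mathbb{E}B^t$ do not depend on $n$. As $t\to0$, they tend to $J-\alpha-\beta$ and $I(V;Z|U)-\alpha$. So, when $\rho>0$, the divergence is exponentially small by \eqref{Esec}. When $\rho=0$, it is zero because $J=0$. Pinsker's inequality converts it to total variation distance.

\noindent{\bf Step (4):}\quad
We extract $S'$, assuming that $\sigma>0$. Fix $\xi>0$ with $\sigma'-4\xi>\lambda\sigma$. Each of the following three statements fails with exponentially small probability.
\begin{itemize}
\item Each term of \eqref{Ethree} is at most $2^{-n(H(Z|U)+\sigma'-\xi)}$, and $P^n(Z^n|U^n)\ge2^{-n(H(Z|U)+\xi)}$. This follows from \eqref{Eext} and Hoeffding's inequality.
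\item $P_{\cC}(Y^n,Z^n|M)$ is at most $2^{n\xi}$ times \eqref{Ethree}. This is Markov's inequality.
\item $P_{\cC}(Z^n|M)\ge2^{-n\xi}P^n(Z^n|U^n)$. Given $\cC$ and $M$, the sequences violating it have total probability at most $2^{-n\xi}$.
\end{itemize}
Together, they give $P_{\cC}(Y^n|Z^n,M)\le3\cdot2^{-n(\sigma'-4\xi)}$.

We now use the leftover hash lemma \cite{HILL} in the following standard form. If $f$ is a uniformly random function with $\ell$ output bits, the expected distance of $(f(Y),T)$ from an independent pair of a uniform string and $T$ is at most $\Pr\{P(Y|T)>2^{-r}\}+2^{(\ell-r)/2}$ for every $r$. We apply it for each $\cC$, with $T=(M,Z^n)$ and $S':=f(Y^n)$. The average distance is exponentially small.

Finally, we fix $\cC$ and $f$ for which the sum of the errors in Steps (2), (3), and (4) does not exceed its average. The triangle inequality proves the lemma, with $\tilde Z$ distributed as $P^n(\cdot|u^n)$.
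\end{proof}

\subsection{Construction of code over the network}\label{S3-2}
We prove $C\ge F$. Take an optimal flow and $\lambda\in(0,1)$. Number the nodes $1,\ldots,w$ in a topological order. By (F1), the numbers $R_e$ decompose into paths $\pi$ from Alice to Bob, with weights $r_\pi$ that sum to $F$. The message consists of one substring of $\lfloor\lambda^wnr_\pi\rfloor$ bits for each path, and this substring is decoded and forwarded along its path.

On an edge $e$ leaving node $i$, we use Lemma \ref{Lhop} for the triple $\lambda^i(R_e,\rho_e,\sigma_e)$. The substrings that cross $e$ fit into this code because $i+1\le w$. The code consumes at most $\lambda^in\rho_e$ random bits and delivers at least $\lambda^{i+1}n\sigma_e$. Each node pools the bits delivered to it with $\lfloor n\gamma_v\rfloor$ uniform bits of its own, or sufficiently many if $\gamma_v=\infty$. It gives disjoint parts of the pool to its outgoing edges. Since the head of $e$ has number at least $i+1$, condition (F2) shows that the pool suffices for large $n$.

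To evaluate this code, call an edge {\it ideal} when it ignores its random input, passes its message input and fresh uniform bits to its head, and gives Eve an independent copy of $\tilde Z$. We make the edges ideal one at a time, in the order of their tails. When the turn of $e$ comes, all edges upstream of $e$ are ideal. So, the message input of $e$ is a substring of $M$. Its random input is uniform, independent of everything else generated so far, and used nowhere else. Hence, making $e$ ideal changes the joint distribution of $(M,\hat M,Z_E)$ by at most the error in Lemma \ref{Lhop}.

When all edges are ideal, $\hat M=M$ and $Z_E$ is independent of $M$. The real distribution is therefore exponentially close to one with these two properties. This gives (A1). Since the logarithms of all alphabet sizes are $O(n)$, the continuity of entropy gives (A2). The rate is $\lambda^wF$, and we let $\lambda\to1$.

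\subsection{Decomposition of the region}
For the opposite inequality, we need two lemmas that hold for arbitrary finite channels. In their proofs, a subscript $i$ on $\Delta,J,G,N$ refers to the channel $W_i$, and $Z:=(Z_1,Z_2)$.

\begin{lemma}\label{Lpar}
The product channel satisfies
\[\cT(W_1\times W_2)\subset\cT(W_1)+\cT(W_2).\]
\end{lemma}
\begin{proof}
Let $(U,V,(X_1,X_2))$ be test variables for $(R,\rho,\sigma)$. We define test variables for the two factors by
\begin{align*}
U_1&:=(U,Z_2), & V_1&:=(V,Z_2),\\
U_2&:=(U,Y_1), & V_2&:=(V,Y_1).
\end{align*}
The chain rule gives
\begin{align*}
\Delta_1&=I(V;Y_1Z_2|U)-I(V;Z_1Z_2|U),\\
\Delta_2&=I(V;Y_1Y_2|U)-I(V;Y_1Z_2|U),\\
J&=J_1+H(Z_2|U)-H(Z_2|X_2),\\
G&=G_1+H(Y_2|VY_1Z).
\end{align*}
Since conditioning does not increase entropy, we obtain
\begin{align}
\begin{aligned}
\Delta&\le\Delta_1+\Delta_2, & J&\ge J_1+J_2,\\
G&\le G_1+G_2, & N&=N_1+N_2.
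\end{aligned}\label{Esum}
\end{align}
If $\Delta_i<0$, we replace $U_i$ by $V_i$. This makes $\Delta_i$ zero, does not increase $J_i$, and does not change $G_i$ or $N_i$. So, we may assume \eqref{Esum} with $\Delta_1,\Delta_2\ge0$.

Write $R=R_1+R_2$ with $0\le R_i\le\Delta_i$. Put
\[b_i:=\Delta_i-R_i+G_i-N_i,\qquad \tau:=\rho-J_1-J_2,\]
which are non-negative. Split $\tau=\tau_1+\tau_2$ in the ratio $b_1:b_2$, or arbitrarily if $b_1=b_2=0$. By (T3), (T4), and \eqref{Esum},
\begin{align*}
\sigma&\le N_1+N_2+\min\{b_1+b_2,\tau\}\\
&=\textstyle\sum_{i=1}^2\big(N_i+\min\{b_i,\tau_i\}\big).
\end{align*}
Hence, $\sigma=\sigma_1+\sigma_2$ with $0\le\sigma_i\le N_i+\min\{b_i,\tau_i\}$. The triples $(R_i,J_i+\tau_i,\sigma_i)$ belong to $\cT(W_i)$ and sum to $(R,\rho,\sigma)$.
\end{proof}

\begin{lemma}\label{Lser}
Connect $W_1$ and $W_2$ by a relay $X_2=\varphi(Y_1,K)$, where $K$ is an independent random variable. Let $W$ be the resulting channel with input $X_1$, legitimate output $Y_2$, and Eve's output $(Z_1,Z_2)$. If $(R,\rho,\sigma)\in\cT(W)$, there is $\sigma_1\ge0$ such that
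\[(R,\rho,\sigma_1)\in\cT(W_1),\quad (R,\sigma_1+H(K),\sigma)\in\cT(W_2).\]
\end{lemma}
\begin{proof}
Let $(U,V,X_1)$ be test variables for $(R,\rho,\sigma)$. We use them for $W_1$ as well. For $W_2$, we use $U_2:=(U,Z_1)$, $V_2:=(V,Z_1)$, and $X_2$. Since $V-Y_1-Y_2$ is a Markov chain,
\begin{align}
\Delta_1&\ge\Delta+I(V;Z_2|UZ_1),\label{Es1}\\
J_1&=J-I(VX_1;Z_2|UZ_1).\label{Es2}
\end{align}
Thus, (T1) and (T2) hold for $W_1$. Conditions (T3) and (T4) hold for $W_1$ with
\begin{align}
\sigma_1:=\min\{\Delta_1-R+G_1,\ \rho-J_1+N_1\}\ge0.\label{Es3}
\end{align}
For $W_2$, we have $G_2=G$ and
\[\Delta_2=I(V;Y_2Z_1|U)-I(V;Z|U)\ge\Delta,\]
which give (T1) and (T3).

It remains to show (T2) and (T4) for $\rho_2:=\sigma_1+H(K)$. If the first term attains the minimum in \eqref{Es3}, we put $T:=V$ and $\theta:=\Delta-R$. Otherwise, we put $T:=(V,X_1)$ and $\theta:=\rho-J$. In both cases, $\theta\ge0$ and
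\begin{align}
\sigma_1&\ge\theta+I(T;Z_2|UZ_1)+H(Y_1|TZ_1),\label{Es4}\\
\sigma&\le\theta+H(Y_2|TZ).\label{Es5}
\end{align}
In the first case, these follow from \eqref{Es1} and (T3) for $W$. In the second, they follow from \eqref{Es2} and (T4) for $W$.

The input $X_2$ is a function of $(Y_1,K)$, the variable $U$ is a function of $T$, and $(T,Z_1)-X_2-Z_2$ is a Markov chain. Therefore,
\begin{align*}
&H(Y_1|TZ_1)+H(K)\ge H(X_2|TZ_1)\\
&\quad=I(X_2;Z_2|TZ_1)+H(X_2|TZ)\\
&\quad=J_2-I(T;Z_2|UZ_1)+H(X_2|TZ).
\end{align*}
With \eqref{Es4}, this yields $\rho_2-J_2\ge\theta+H(X_2|TZ)\ge0$, which is (T2). Adding $N_2=H(Y_2|X_2Z_2)$ and using \eqref{Es5}, we obtain
\[\rho_2-J_2+N_2\ge\theta+H(Y_2|TZ)\ge\sigma,\]
which is (T4).
\end{proof}

\subsection{Upper bound of the capacity}
Fix a code of length $n$ on a series-parallel network. Let $\mathcal{H}$ be a subnetwork that appears in its recursive construction. Every edge at an internal node of $\mathcal{H}$ belongs to $\mathcal{H}$. So, the operations of these nodes define one finite channel $W_{\mathcal{H}}$. Its input consists of the blocks that the first node of $\mathcal{H}$ sends into $\mathcal{H}$. Its legitimate output consists of the blocks that the last node receives from $\mathcal{H}$, and Eve's output is her whole observation on $\mathcal{H}$.

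We claim that every $(R,\rho,\sigma)\in\cT(W_{\mathcal{H}})$ yields triples $(R_e,\rho_e,\sigma_e)\in\cT(W_e)$ on the edges of $\mathcal{H}$ with the following properties. Conditions (F1) and (F2) hold at the internal nodes. The sums of $R_e$ and $\rho_e$ at the first node are $R/n$ and $\rho/n$. The sums of $R_e$ and $\sigma_e$ at the last node are $R/n$ and $\sigma/n$.

We use induction. For a single edge, Lemma \ref{Lpar} and convexity give $\cT(W_e^n)\subset n\cT(W_e)$. For a parallel connection, $W_{\mathcal{H}}$ is a product channel, and we apply Lemma \ref{Lpar}. For a series connection at a node $v$, we apply Lemma \ref{Lser}. It gives (F1) at $v$, and it gives (F2) at $v$ because $H(K_v)\le n\gamma_v$. This proves the claim.

Now, let $\mathcal{H}$ be the whole network, with input $X_A$ and legitimate output $Y_B$. Consider a sequence of codes with rate $R>0$ that satisfies (A1) and $I(M;Z_E)=o(n)$. We take a constant $U$ and $V:=M$. Writing $\gamma_A$ for Alice's randomness rate and using Fano's inequality, we have
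\begin{align*}
\Delta&=I(M;Y_B)-I(M;Z_E)\ge nR-o(n),\\
J&\le I(M;Z_E)+H(X_A|M)\le n\gamma_A+o(n).
\end{align*}
For large $n$, the triple $(\Delta,J,0)$ belongs to $\cT(W_{\mathcal{H}})$. By the claim, there is a flow of value at least $R-o(1)$ in which only (F2) at Alice may be violated, and only by $o(1)$. We truncate the numbers $\rho_e$ as in Section \ref{S2} and pass to a convergent subsequence. The limit is a flow of value at least $R$. Hence, $C\le F$, which completes the proof of Theorem \ref{Th1}.

\section{Analysis when network is not series-parallel}\label{S4}
The next theorem shows that the assumption on the graph cannot be weakened.

\begin{theorem}\label{Th2}
If the graph of a network is not series-parallel, there are channels on its edges such that $F=0$ and $C\ge1$ for all randomness rates.
\end{theorem}

The proof uses a key that originates at an intermediate node, a known device in secure network coding; see, e.g., \cite{CHK}.

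\begin{proof}
An acyclic multigraph with one source and one sink is series-parallel if and only if it contains no subdivision of the Wheatstone bridge \cite{Duffin,VTL}. Hence, there are four distinct nodes $p,a,b,q$ and five internally disjoint directed paths
\[p\to a,\quad p\to b,\quad a\to b,\quad a\to q,\quad b\to q.\]
We add a path from Alice to $p$ and a path from $q$ to Bob, possibly of length zero. By acyclicity, they are disjoint and meet the bridge only at $p$ and $q$.

On the path $b\to q$, each edge carries one public bit, i.e., $Y=Z=X$. On the path $p\to a$, each edge outputs a uniform bit independent of its input, and $Z$ is constant. On the other five paths, each edge carries one private bit, i.e., $Y=X$ and $Z$ is constant. All remaining edges have constant outputs.

By (T1), only the private edges can have $R_e>0$. They contain no path from Alice to Bob, so $F=0$. On the other hand, node $a$ can send its received bit $K$ to $b$ and $q$, while Alice sends a bit $M$ to $b$. Node $b$ sends $M+K$ modulo $2$ to $q$, which recovers $M$ and forwards it to Bob. Eve sees only $M+K$, and no node uses private randomness. Hence, $C\ge1$.
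\end{proof}

\section{Analysis when Eve chooses attacked edges}\label{S5}
In the model of \cite{HC,CH}, the legitimate nodes do not know which edges Eve reads. To cover this situation, we consider a line with nodes $0,\ldots,L$, where node $0$ is Alice and node $L$ is Bob. Hop $l$ leads from node $l-1$ to node $l$. It has a channel $P_l(y|x)$ and finitely many {\it taps} $Q_{l,j}(z|y)$, which act on the received signal. Before the transmission, Eve selects one tap for each hop and keeps it for the whole block. We require (A2) for every selection. For one hop with unlimited randomness, this is a degraded compound wiretap channel \cite{LKPS}.

Let $\cT_l$ be the set of non-negative triples for which one pair $(U,X)$, with $V=(U,X)$, satisfies (T1)--(T4) for all taps of hop $l$. For the output $Z_j$ of tap $j$, the four quantities are $\Delta_j=I(X;Y|UZ_j)$, $J_j=I(X;Z_j|U)$, and $G_j=N_j=H(Y|XZ_j)$. As in Lemma \ref{Lbasic}, they jointly range over a compact convex set.

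\begin{theorem}\label{Th3}
The secrecy capacity of this line is the largest $R$ for which there are triples $(R,\rho_l,\sigma_l)\in\cT_l$, $1\le l\le L$, with $\rho_1\le\gamma_0$ and $\rho_{l+1}\le\sigma_l+\gamma_l$ for $1\le l<L$.
\end{theorem}
\begin{proof}
\noindent{\bf Step (1):}\quad
We show the achievability. When $V=(U,X)$, the parameter \eqref{Ealpha} does not depend on the tap. Thus, the random codebook, the decoder, and the random hash function of Lemma \ref{Lhop} are common to all taps. We fix them so that the sum of the errors over the taps is exponentially small. Then, the argument of Subsection \ref{S3-2} applies to each of Eve's selections.

\noindent{\bf Step (2):}\quad
For the converse, take a sequence of codes of rate $R$. For each $n$, we select the taps one by one. Let $Z_{<l}$ be Eve's observation on the hops before $l$, and omit the index $l$ from the variables of hop $l$. Put
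\begin{align*}
n\rho_l&:=H(X^n|MZ_{<l}),\\
n\sigma_l&:=\min_jH(Y^n|MZ_{<l}Z_j^n),
\end{align*}
and select a tap that attains the minimum. Each input is a function of the node's private random variable and its received block (the message, for Alice). So, $\rho_1\le\gamma_0$ and $\rho_{l+1}\le\sigma_l+\gamma_l$.

Let $i$ be uniform on $\{1,\ldots,n\}$, and put $U:=(i,Z_{<l},Y^{i-1})$ and $X:=X_i$. This pair does not depend on the tap of hop $l$. For every $j$,
\begin{align}
H(Y^n|Z_{<l}Z_j^n)&\le nH(Y|UZ_j)=n(\Delta_j+N_j),\label{Ec1}\\
I(X^n;Z_j^n|Z_{<l})&\ge nJ_j.\label{Ec2}
\end{align}
Both follow from the chain rule. For \eqref{Ec2}, we also use that $Z_j^{i-1}$ is generated from $Y^{i-1}$, so that conditioning on $Y^{i-1}$ in place of $Z_j^{i-1}$ can only reduce the entropy of $Z_{j,i}$.

Bob's estimate depends on $M$ only through $Y^n$. Hence, $H(M|Y^n)=o(n)$, and the secrecy gives
\[nR-o(n)\le H(Y^n|Z_{<l}Z_j^n)-H(Y^n|MZ_{<l}Z_j^n).\]
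The last entropy is at least $nN_j$ and at least $n\sigma_l$. With \eqref{Ec1}, we obtain (T1) and (T3) up to $o(1)$. Next, the secrecy and \eqref{Ec2} give
\begin{align*}
0&\le H(X^n|MZ_{<l}Z_j^n)\\
&=n\rho_l-I(X^n;Z_j^n|Z_{<l})+I(M;Z_j^n|Z_{<l})\\
&\le n(\rho_l-J_j)+o(n).
\end{align*}
Since $n\sigma_l\le H(X^n|MZ_{<l}Z_j^n)+nN_j$, we obtain (T2) and (T4) up to $o(1)$. All quantities are bounded, and a convergent subsequence gives the required triples.
\end{proof}

\begin{corollary}\label{Cor}
Suppose that each of $L$ levels consists of two parallel edges with alphabet $\ZZ_d$, and that each use of an edge adds independent noise with a fixed distribution of entropy $\nu$. Eve reads the output of one edge in each level. If Alice has unlimited randomness and the relays are deterministic, the secrecy capacity is \eqref{Enoise}.
\end{corollary}
\begin{proof}
Put $c:=\log d-\nu$. We have $N_j=\nu$ and $J_j\le c$ for $j=1,2$, and $I(X;Y|U)\le J_1+J_2$. For the tap with the larger $J_j$, the number $a:=\Delta_j=I(X;Y|U)-J_j$ thus satisfies $a\le J_j\le c$. Hence, every triple in $\cT_l$ satisfies
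\begin{align}
R\le a\le\rho,\quad R+\sigma\le\nu+\min\{a,R+\rho-a\}\label{Ea}
\end{align}
for some $a\in[0,c]$. Conversely, time sharing between a uniform and a constant input gives $\Delta_j=J_j=a$ for both taps and any $a\in[0,c]$. So, \eqref{Ea} describes $\cT_l$.

For given $R$ and $\rho$, condition \eqref{Ea} can be met if and only if $R\le a^*:=\min\{c,(R+\rho)/2\}$, and the largest $R+\sigma$ is then $\nu+a^*$. Therefore, the capacity is $\min_la_l$, where $a_1=c$ and $a_{l+1}=\min\{c,(\nu+a_l)/2\}$. If $\nu\ge c$, then $a_l=c$ for all $l$. Otherwise, $a_l=\nu+2^{1-l}(c-\nu)$.
\end{proof}

For $\nu=0$, we recover the value $2^{1-L}\log d$ of \cite{CH}. The one-hop relay network ($L=2$) keeps its capacity $\frac12\log d$ for all $\nu\le\frac12\log d$. For $L\ge3$, the capacity strictly increases with the noise in this range.

\section{Analysis with many relays}\label{S6}
We return to the model of Section \ref{S2}. Let $C_L$ be the secrecy capacity of a line of $L$ copies of a channel $W$, where Alice has unlimited randomness and all relays are deterministic. In particular, $C_1$ is the secrecy capacity of $W$. By Theorem \ref{Th1}, $C_L$ is the largest $R$ with triples $(R,\rho_l,\sigma_l)\in\cT(W)$ such that $\rho_{l+1}\le\sigma_l$.

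\subsection{Limit of the capacity}
\begin{theorem}\label{Th4}
The sequence $C_L$ is non-increasing, and its limit is
\begin{align*}
C_\infty:=\max_{I(X;Z|U)\le H(Y|XZ)}\big[I(V;Y|U)-I(V;Z|U)\big],
\end{align*}
where the maximum is over test variables. If $C_1>0$ and $H(Y|Z,X=x)>0$ for some input $x$, then $C_\infty>0$.
\end{theorem}
\begin{proof}
Deleting the last triple shows that $C_L$ is non-increasing. If $\Delta\ge0$ and $J\le N$, then $(\Delta,J,J)\in\cT(W)$ because $N\le G$. Using this triple on every hop gives $C_L\ge C_\infty$.

Conversely, take an optimal flow and its test variables. For $l\ge2$, condition (T4) gives $J_l-N_l\le\sigma_{l-1}-\sigma_l$. The sum of these terms is at most $\sigma_1\le\log|\cY|$. So, the uniform mixture of the test variables of hops $2,\ldots,L$ satisfies $\Delta\ge C_L$ and $J-N\le(\log|\cY|)/(L-1)$. The compactness in Lemma \ref{Lbasic} gives $\lim_LC_L\le C_\infty$.

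Finally, the constant input $x$ has $\Delta=J=0$ and $N>0$. Mixing it with a small fraction of test variables that attain $C_1$ gives $\Delta>0$ and $J\le N$.
\end{proof}

\subsection{Speed of decay for noiseless legitimate channels}
Assume now that $Y=X$ and $C_1>0$. Let $Q_x$ be the distribution of $Z$ given $X=x$, and define
\[D:=\min_{x\ne x'}\sum_zQ_{x'}(z)\ln\frac{Q_{x'}(z)}{Q_x(z)}\in[0,\infty].\]

\begin{theorem}\label{Th5}
Under these assumptions, the following statements hold as $L\to\infty$.
\begin{description}
\item[(i)] If $D=0$, then $C_L\ge1$ for all $L$.
\item[(ii)] If $0<D<\infty$, then
\[C_L=\exp\big(-(1+o(1))\sqrt{2DL}\big).\]
\item[(iii)] If $D=\infty$, then $C_L=(1+\kappa)^{-L+o(L)}$. Here, $\kappa$ is the infimum of $I(X;Z)/H(X|Z)$ over the inputs with $H(X|Z)>0$, and it is positive.
\end{description}
\end{theorem}
\begin{proof}
In case (i), Eve cannot distinguish two of the inputs, so the nodes can forward one bit with them.

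For the other cases, we define for $0\le s\le C_1$
\[g(s):=\min\{I(X;Z|U): H(X|UZ)\ge s\}.\]
This function is non-decreasing and satisfies $g(0)=0$. It is convex and lower semicontinuous as in Lemma \ref{Lbasic}, and hence continuous.

We have $N=0$, and the choice $V=(U,X)$ gives $\Delta=H(X|UZ)$. Thus, by \eqref{Ebasic}, a non-negative triple belongs to $\cT(W)$ if and only if $R+\sigma\le C_1$ and $\sigma+g(R+\sigma)\le\rho$. In terms of $s_l:=R+\sigma_l$, the conditions for a flow become $s_1\le C_1$, $s_l+g(s_l)\le s_{l-1}$, and $R\le s_L$. Therefore,
\begin{align}
C_L+g(C_L)=C_{L-1}.\label{Erec}
\end{align}
The Appendix shows that, as $s\to0$,
\begin{align}
\frac{g(s)}s=
\begin{cases}
(D+o(1))/\ln(1/s)&\text{in case (ii)},\\
\kappa+o(1),\ \text{with }\kappa>0&\text{in case (iii)}.
\end{cases}\label{Eg}
\end{align}
In particular, $g(s)>0$ for $s>0$, so \eqref{Erec} implies $C_L\to0$. Putting $u_L:=\ln(1/C_L)$, we have
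\[u_L-u_{L-1}=\ln\big(1+g(C_L)/C_L\big).\]
In case (iii), this difference tends to $\ln(1+\kappa)$. In case (ii), it equals $(D+o(1))/u_L$, so $u_L^2-u_{L-1}^2\to2D$. Summing over $L$ proves both statements.
\end{proof}

\begin{remark}
Suppose that the next node and Eve observe the input through independent binary symmetric channels with crossover probabilities $0\le p<q<1/2$, and let $h$ be the binary entropy. For $p=0$, case (ii) applies with $D=(1-2q)\ln\frac{1-q}q$. For every $p>0$, Theorem \ref{Th4} gives $C_\infty>0$. If $h(p)+h(q)\ge1$, the uniform input satisfies $J\le N$, so $C_L=h(q)-h(p)$ for all $L$. In this last case, random number generators at the relays would not increase the capacity at all.
\end{remark}

\section{Conclusion}
We have determined the secrecy capacity against a passive Eve for series-parallel networks of independent discrete memoryless wiretap channels, with an arbitrary randomness rate at each node. In an optimal code, each node decodes its part of the message, hashes its received signals, and uses the hash values to scramble the next transmission. The series-parallel graphs are exactly those on which the resulting flow formula is correct for all channels. Table \ref{T2} collects the consequences for long lines.

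\begin{table}[ht]
\caption{Capacity of $L$ identical hops with deterministic relays, unlimited randomness at Alice, and $C_1>0$}
\label{T2}
\centering
\begin{tabular}{|l|c|}
\hline
Channel & behavior of $C_L$\\
\hline\hline
$H(Y|Z,X=x)>0$ for some $x$ & positive limit\\
$Y=X$, $D=0$ & positive limit\\
$Y=X$, $0<D<\infty$ & $\exp(-(1+o(1))\sqrt{2DL})$\\
$Y=X$, $D=\infty$ & $(1+\kappa)^{-L+o(L)}$\\
\hline
\end{tabular}
\end{table}

Several problems remain. We do not know the capacity of the Wheatstone bridge with general channels, where a key shared by two nodes is an additional resource. Theorem \ref{Th3} is restricted to lines and to taps on the received signal. Finally, we have not treated active attacks. In the present model they take a new form, because an Eve who can reduce the noise of an edge deprives the next relay of its randomness.

\appendix
We prove \eqref{Eg}. We measure all entropies in nats, which does not affect the statement. For an input distribution $P$, let $I(P)$ be the mutual information $I(X;Z)$, let $Q_P$ be the distribution of $Z$, and put $\epsilon(P):=1-\max_xP(x)$. If $x$ attains this maximum, then
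\begin{align}
I(P)\ge\sum_{x'\ne x}P(x')D(Q_{x'}\|Q_P).\label{EA1}
\end{align}
Fano's inequality gives
\begin{align}
H(P)\le h(\epsilon(P))+\epsilon(P)\ln|\cX|.\label{EA2}
\end{align}
Since $D>0$, the distributions $Q_x$ are distinct. So, by compactness, $I(P)$ has a positive lower bound on $\{P:\epsilon(P)\ge\epsilon_0\}$ for each $\epsilon_0>0$.

First, we treat case (ii). Take $x,x'$ that attain $D$, and give them the probabilities $1-\epsilon$ and $\epsilon$. Then, $I(P)\le\epsilon D$ and $H(X|Z)=(1+o(1))\epsilon\ln(1/\epsilon)$. Choosing $\epsilon$ so that $H(X|Z)=s$ gives
\[g(s)\le(D+o(1))\,s/\ln(1/s).\]

For the lower bound, fix $0<D'<D$. The divergence is lower semicontinuous, and $Q_P\to Q_x$ as $P(x)\to1$. Hence, \eqref{EA1} gives $\epsilon_0>0$ such that $I(P)\ge D'\epsilon(P)$ whenever $\epsilon(P)<\epsilon_0$. Take $(U,X)$ that attains $J:=g(s)$, and write $P_u:=P_{X|U=u}$. The values $u$ with $\epsilon(P_u)\ge\epsilon_0$ have total probability $O(J)$, so they contribute $O(J)$ to $H(X|U)$. The other values satisfy $\sum_uP_U(u)\epsilon(P_u)\le J/D'$. By \eqref{EA2} and the concavity of $h$, as $s\to0$,
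\[s\le h(J/D')+O(J)=(1+o(1))\frac J{D'}\ln\frac1J.\]
Since $t\ln(1/t)$ is increasing near zero, this implies $J\ge(D'-o(1))s/\ln(1/s)$. We let $D'\to D$.

Next, we treat case (iii). Applying the definition of $\kappa$ to each $P_u$ gives $g(s)\ge\kappa s$. Time sharing between a constant input and an input that nearly attains $\kappa$ gives $\limsup_{s\to0}g(s)/s\le\kappa$.

It remains to show that $\kappa>0$. Since $D=\infty$, there is $c>0$ such that, for all $x'\ne x$, the distribution $Q_{x'}$ gives probability at least $c$ to the complement of the support of $Q_x$. When $P(x)=1-\epsilon$, the distribution $Q_P$ gives this set probability at most $\epsilon$. The data processing inequality then yields $D(Q_{x'}\|Q_P)\ge c\ln(1/\epsilon)-\ln2$. By \eqref{EA1} and \eqref{EA2}, we have $I(P)/H(P)\ge c/2$ when $\epsilon(P)$ is positive and sufficiently small. For larger $\epsilon(P)$, the numerator is bounded away from zero and the denominator is at most $\ln|\cX|$. Since $H(X|Z)\le H(P)$, we conclude that $\kappa>0$.

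\begin{thebibliography}{99}
\bibitem{Wyner}
A. D. Wyner, ``The wire-tap channel,'' {\it Bell Syst. Tech. J.}, vol. 54, no. 8, pp. 1355--1387, 1975.

\bibitem{CK}
I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' {\it IEEE Trans. Inf. Theory}, vol. 24, no. 3, pp. 339--348, 1978.

\bibitem{CY}
N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' {\it IEEE Trans. Inf. Theory}, vol. 57, no. 1, pp. 424--435, 2011.

\bibitem{BK}
M. R. Bloch and J. Kliewer, ``On secure communication with constrained randomization,'' in {\it Proc. IEEE ISIT}, 2012.

\bibitem{WO}
S. Watanabe and Y. Oohama, ``The optimal use of rate-limited randomness in broadcast channels with confidential messages,'' {\it IEEE Trans. Inf. Theory}, vol. 61, no. 2, pp. 983--995, 2015.

\bibitem{HC}
M. Hayashi and N. Cai, ``Secure network code over one-hop relay network,'' arXiv:2003.12223, 2020.

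\bibitem{CH}
N. Cai and M. Hayashi, ``Secure network code for adaptive and active attacks with no-randomness in intermediate nodes,'' {\it IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020; arXiv:1712.09035.

\bibitem{PCF}
A. Papadopoulos, L. Czap, and C. Fragouli, ``Secret message capacity of a line network,'' in {\it Proc. 52nd Allerton Conf.}, 2014.

\bibitem{DYHEK}
T. K. Dikaliotis, H. Yao, T. Ho, M. Effros, and J. Kliewer, ``Network equivalence in the presence of an eavesdropper,'' arXiv:1211.4081, 2012.

\bibitem{Ha06}
M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' {\it IEEE Trans. Inf. Theory}, vol. 52, no. 4, pp. 1562--1575, 2006.

\bibitem{Bloch}
M. Bloch, ``Channel intrinsic randomness,'' in {\it Proc. IEEE ISIT}, 2010.

\bibitem{AC}
R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' in {\it General Theory of Information Transfer and Combinatorics}, LNCS 4123. Springer, 2006.

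\bibitem{HILL}
J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby, ``A pseudorandom generator from any one-way function,'' {\it SIAM J. Comput.}, vol. 28, no. 4, pp. 1364--1396, 1999.

\bibitem{CHK}
T. Cui, T. Ho, and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' {\it IEEE Trans. Inf. Theory}, vol. 59, no. 1, pp. 166--176, 2013.

\bibitem{Duffin}
R. J. Duffin, ``Topology of series-parallel networks,'' {\it J. Math. Anal. Appl.}, vol. 10, pp. 303--318, 1965.

\bibitem{VTL}
J. Valdes, R. E. Tarjan, and E. L. Lawler, ``The recognition of series parallel digraphs,'' {\it SIAM J. Comput.}, vol. 11, no. 2, pp. 298--313, 1982.

\bibitem{LKPS}
Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound wiretap channels,'' {\it EURASIP J. Wireless Commun. Netw.}, vol. 2009, Art. no. 142374, 2009.
\end{thebibliography}

\end{document}
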